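# Bounding Soft Q-Values in High-Dimensional Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft $Q$-learning, every estimate of the value function yields an upper and a lower bound on the optimal values. We ask how many estimates are needed to make such bounds narrow for all combinations of $d$ base tasks. The answer is polynomial in $d$, and we determine the degree. Let $\beta$ be the inverse temperature, $H$ the horizon and $\varepsilon$ the width. For linear combinations the degree is $(1+o(1))\log(1/\beta\varepsilon)/\log\coth(\beta H/2)$ as $\varepsilon\to0$, which grows like $e^{\beta H}$. For convex combinations and $1/\beta\le\varepsilon\ll H$, it is $\beta H^2/\varepsilon$ up to a factor $(H/\varepsilon)^{o(1)}$. The lower bounds cover arbitrary estimates and every valid way of combining them.

## 1 Introduction

An agent that works in one environment for a long time accumulates value functions. Adamczyk et al. (2024) showed that each of them, however suboptimal, gives double-sided bounds on the optimal soft $Q$-function of a new task, and they used these bounds to clip the agent's values during training. They suggest using many estimates together, and they leave open how much can be gained from structure in the rewards.

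We study the most common structure, in which a new reward is a linear or convex combination of $d$ base rewards. Preparing for all such tasks appears to cost exponentially many estimates, since that many are needed to cover the family. Keeping the tightest of the individual bounds does have this cost. **We show that polynomially many estimates suffice, and we find the smallest degree that any method can achieve.**

The degree depends on how tasks are combined. It is exponential in $\beta H$ for linear combinations. For convex combinations, at width $1/\beta$, it is quadratic.

**Main contributions**

1. The optimal exponent of $d$ for linear combinations, including its leading constant. The bound of Adamczyk et al. (2024) attains it asymptotically when applied to a suitable signed combination of estimates.
2. Nearly matching upper and lower bounds on the exponent for convex combinations.
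3. An extension to a fixed number of actions at all temperatures, including un-regularized RL.

## 2 Preliminaries

An environment $\langle\mathcal S,\mathcal A,p,\gamma,\beta,\pi_0\rangle$ has finite state and action spaces, dynamics $p$, discount $\gamma\in(0,1)$, inverse temperature $\beta$ and prior policy $\pi_0$. We write $H=(1-\gamma)^{-1}$, $\theta=\beta H$ and $pV(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}V(s')$. The norm $\|\cdot\|$ is the sup norm.

A task is a reward function $r$. Its optimal value $V_r^*$ maximizes the expected discounted sum of $r-\beta^{-1}\mathrm{KL}(\pi\|\pi_0)$ over policies $\pi$, and satisfies

$$Q_r^*=r+\gamma\,pV_r^*,\qquad V_r^*(s)=\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q_r^*(s,a)}.\tag{1}$$

Let $Q$ be any function, let $V$ be its state value as in (1), and put $\Delta=r+\gamma pV-Q$. Theorem 1 of Adamczyk et al. (2024) states that

$$r+\gamma\,(pV+H\inf\Delta)\;\le\;Q_r^*\;\le\;r+\gamma\,(pV+H\sup\Delta).\tag{2}$$

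The dynamics enter (2) only through $pV$. We therefore define an **ensemble** of size $k$ to be $k$ functions $V_j:\mathcal S\to\mathbb R$, given together with the tables $pV_j$. A solved task supplies such a pair, since $pV_r^*=(Q_r^*-r)/\gamma$. The successor features of one policy supply $d$ pairs.

The agent knows the ensemble, the rewards, and everything about the environment except $p$. Dynamics $p'$ are **compatible** if $p'V_j=pV_j$ for all $j$. A bound is valid if, like (2), it holds for all compatible dynamics. The **width** of an ensemble on a family $\mathcal R$ of tasks is

$$\sup_{r\in\mathcal R}\ \max_{s,a}\ \sup_{p',p''\text{ compatible}}\big[Q^*_{r,p'}(s,a)-Q^*_{r,p''}(s,a)\big].$$

This is the largest gap between the tightest valid upper and lower bounds.

Given base rewards $r_1,\dots,r_d$ of norm at most one, we consider

$$\mathcal R_{\rm lin}=\{r\in\operatorname{span}(r_1,\dots,r_d):\|r\|\le1\},\qquad\mathcal R_{\rm cvx}=\operatorname{conv}(r_1,\dots,r_d).$$

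Fix $\beta$ and $\gamma$. Let $k_{\rm lin}(d,\varepsilon)$ be the least $k\ge1$ such that every environment, with any $d$ base rewards, has an ensemble of size $k$ and width at most $\varepsilon$ on $\mathcal R_{\rm lin}$. The ensemble may be designed with full knowledge of $p$. The **exponent** is

$$m_{\rm lin}=\limsup_{d\to\infty}\frac{\log k_{\rm lin}(d,\varepsilon)}{\log d}.$$

Define $k_{\rm cvx}$ and $m_{\rm cvx}$ likewise. All our lower bounds also hold for the $\liminf$.

## 3 Prior Work

We compare earlier results by i) their dependence on $d$, ii) their assumptions on the dynamics, and iii) whether they limit all methods or a particular one.

Bounds of the form (2) go back to MacQueen (1966) in un-regularized problems. With successor features (Barreto et al., 2017), Nemecek and Parr (2021) and Kim et al. (2022) bound the values of linearly combined tasks. In soft RL, Haarnoja et al. (2018) and Adamczyk et al. (2023b) bound the values of composed tasks, with one side requiring further learning. These results allow stochastic dynamics, but do not reach a prescribed width with polynomially many solved tasks.

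Cho et al. (2026) count source tasks by covering the task space with balls, which gives order $\varepsilon^{-d}$. Bagatella et al. (2026) show that the soft solution depends smoothly on the reward. Hamidieh et al. (2026) compose policies exactly in a single-decision model, which has no expectation over next states. Letcher et al. (2026) recover the dynamics from value functions. For general finite dynamics, such recovery needs as many functions as there are states, up to a constant. Our ensemble sizes do not depend on the number of states.

Our proofs borrow several tools. Continuing a Taylor series through a zero-free region is Barvinok's (2016) interpolation method, and Lemma B is a kernel argument of a classical kind in approximation theory. The convex upper bound uses Bernstein polynomials, or equivalently Maurey's sampling argument. The lower bounds use the pattern matrix method (Sherstov, 2011), the symmetrization argument of Nisan and Szegedy (1994), the standard composition of dual polynomials, and a theorem of Sherstov (2022) on DNF formulas. To our knowledge, neither the polynomial dependence on $d$ nor its degree was previously known.

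## 4 Results

We first record the cost of using the estimates one at a time.

> **Proposition 1.** There is an environment with $d$ base rewards in which taking the tightest of the bounds (2) over an ensemble requires at least $e^{d/8}$ estimates to bring all gaps on $\mathcal R_{\rm lin}$ below $\gamma H/4$.

Our main result gives the cost of using them optimally. Put

$$\kappa=\log\coth(\beta H/2).$$

> **Theorem 1.** For all $d$ and $\varepsilon>0$,
> $$k_{\rm lin}(d,\varepsilon)\le\binom{d+m}{m},\qquad m=\Big\lfloor\kappa^{-1}\operatorname{arsinh}\frac{\pi\gamma}{\beta\varepsilon}\Big\rfloor.\tag{3}$$
> The ensemble consists of solved tasks, chosen without knowledge of $p$. If $L=\log(\gamma/\beta\varepsilon)\ge0$, then
> $$\Big\lfloor\frac{L-\log(12+12L)}{\kappa}\Big\rfloor\;\le\;m_{\rm lin}\;\le\;\frac{L+2}{\kappa}.\tag{4}$$

Upper bounds are proved in Appendix A and lower bounds in Appendix B. Each factor of $e$ in accuracy adds about $1/\kappa$ to the exponent. This is $1.3$ at $\beta H=1$ and $74$ at $\beta H=5$, and it is asymptotic to $e^{\beta H}/2$.

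The same constant arises on both sides for the following reason. The function $z\mapsto V^*_{zr}$ is holomorphic on the strip $|\operatorname{Im}z|<\pi/2\theta$. Mapping this strip to the unit disc sends $z=1$ to $\tanh(\theta/2)=e^{-\kappa}$, so a power series converges there at this rate. Conversely, a soft choice among many rewards $\pm1$ with mean $u$ has value $\beta^{-1}\log(\cosh\theta+u\sinh\theta)$. Its Chebyshev coefficients decay at the same rate.

No new inequality is needed to reach the optimal exponent.

> **Corollary 1.** From the ensemble in (3), one can form for each $r\in\mathcal R_{\rm lin}$ a single estimate for which the two sides of (2) differ by at most $2H\varepsilon$.

Replacing $\varepsilon$ by $\varepsilon/2H$ adds only $\log 2H$ to $L$. Thus, as $\varepsilon\to0$, no refinement of (2) improves the exponent by more than a factor $1+o(1)$.

### 4.1 Extension to Convex Compositions

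For convex combinations the exponential dependence on $\beta H$ disappears.

> **Theorem 2.** For all $d$ and $\varepsilon>0$,
> $$k_{\rm cvx}(d,\varepsilon)\le\binom{d+t-1}{t},\qquad t=\Big\lceil\frac{\gamma\beta H^2}{2\varepsilon}\Big\rceil.\tag{5}$$
> For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, if $\gamma\ge1/2$ and $1/\beta\le\varepsilon\le H/C_\delta$, then
> $$\frac{\beta H^2}{\varepsilon}\Big(\frac\varepsilon H\Big)^{\delta}\;\le\;m_{\rm cvx}\;\le\;\Big\lceil\frac{\beta H^2}{2\varepsilon}\Big\rceil.\tag{6}$$

The ensemble solves every average of $t$ base tasks and combines the solutions with nonnegative weights. At $t=1$, the resulting upper bound on $Q^*$ is that of Haarnoja et al. (2018). Width $1/\beta$ determines the optimal action probabilities up to a constant factor, and at that width the exponent is $(\beta H)^{2-o(1)}$.

### 4.2 Extension to Fixed Action Sets

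The preceding lower bounds use many actions. Let $m_A$ be the exponent for $\mathcal R_{\rm lin}$ over environments with $A\ge2$ actions and a uniform prior. We now allow $\beta=\infty$, which is un-regularized RL.

> **Theorem 3.** Suppose $\gamma\ge1/2$, $\Lambda=H\min(\beta,\log A)\ge3$, and $\varepsilon=\delta H$ with $0<\delta\le1/64$. Then
> $$\tfrac14e^{\Lambda/8}\;\le\;m_A\;\le\;e^{2\Lambda/\delta}.\tag{7}$$

At fixed relative accuracy, un-regularized RL therefore also admits polynomial ensembles. The degree is $A^{\Theta(H)}$ once $H\log A$ is large.

## 5 Discussion

These results measure how far the bounds of Adamczyk et al. (2024) can be improved by pooling estimates. Combining the estimates before bounding reduces an exponential cost to a polynomial one. For linear families, no further refinement lowers the leading term of the exponent. That exponent is small only when $\beta H$ is small, so at long horizons convex families are much cheaper to prepare for.

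The lower bounds are worst-case statements. Their state spaces grow with $d$, as they must, since $|\mathcal S|$ estimates reveal $p$. They concern bounds that hold with certainty and do not restrict confidence intervals that may fail. The construction for Theorem 1 uses signed weights of size polynomial in $d$, so its tasks must be solved to inverse-polynomial accuracy.

Three gaps remain: the factor $(H/\varepsilon)^\delta$ in (6), the convex exponent for $\varepsilon\ll1/\beta$, and the constants in the exponents of (7).

## A Proofs of Upper Bounds

By (1), a solved task in the ensemble has the same solution under all compatible dynamics. Hence an inequality between $Q_r^*$ and these solutions is a valid bound whenever it holds for all dynamics. Throughout, $\lambda=\tanh(\theta/2)=e^{-\kappa}$.

> **Lemma A.** For each $s$, the map $r\mapsto V_r^*(s)$ extends holomorphically to all complex rewards with $\|\operatorname{Im}r\|<\pi/2\theta$. The extension satisfies $|\operatorname{Im}\beta V_r^*(s)|<\pi/2$.

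*Proof.* Iterate (1) from $V^{(0)}=0$, using the principal logarithm, and put $y=\|\operatorname{Im}r\|$. If $|\operatorname{Im}V^{(n)}|\le Hy$, then $|\operatorname{Im}Q^{(n+1)}|\le y+\gamma Hy=Hy$. The numbers $e^{\beta Q^{(n+1)}}$ then lie in the sector $\{z\neq0:|\arg z|\le\theta y\}$. This sector is convex because $\theta y<\pi/2$, so it contains their average. Thus $V^{(n+1)}$ is holomorphic and $|\operatorname{Im}V^{(n+1)}|\le Hy$.

The functions $\tanh(\beta V^{(n)}(s)/2)$ have modulus below one and converge for real $r$. By Montel's theorem and the identity theorem, they converge locally uniformly. The limit vanishes at $r=0$, so its modulus is below one by the maximum principle. Applying $2\beta^{-1}\operatorname{artanh}$ gives the extension. ∎

> **Lemma B.** Let $F(\zeta)=\sum_{j\ge1}a_j\zeta^j$ have real coefficients and satisfy $|\operatorname{Im}F|\le\pi/2$ on the unit disc. For every integer $M\ge1$,
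> $$\Big|F(\lambda)-\sum_{j<M}\frac{\sinh\kappa(M-j)}{\sinh\kappa M}\,a_j\Big|\le\frac{\pi}{2\sinh\kappa M}.$$

*Proof.* By dilating and taking a limit, we may assume that $F$ is holomorphic on the closed disc. The Poisson kernel $\mathcal P(\varphi)=\sum_{l\in\mathbb Z}\lambda^{|l|}e^{il\varphi}$ is positive with mean one. Therefore

$$\frac1\pi\int_0^{2\pi}\operatorname{Im}F(e^{i\varphi})\,\sin(M\varphi)\,\mathcal P(\varphi)\,d\varphi=\sum_{j\ge1}a_j\big(\lambda^{|j-M|}-\lambda^{j+M}\big)$$

has modulus at most $\pi$. Divide by $2\sinh\kappa M=\lambda^{-M}-\lambda^M$. The coefficient of $a_j$ becomes $\lambda^j$ for $j\ge M$, and $\lambda^j-\sinh\kappa(M-j)/\sinh\kappa M$ for $j<M$. ∎

> **Theorem 1, upper bound.** With $m$ as in (3), $\binom{d+m}{m}$ solved tasks give width at most $\varepsilon$.

*Proof.* Fix $s$ and expand $V_r^*(s)=\sum_{j\ge1}P_j(r)$ near zero, with $P_j$ homogeneous of degree $j$. For real $r$ with $\|r\|\le1$, set

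$$z(\zeta)=\frac2\theta\operatorname{artanh}\zeta,\qquad F(\zeta)=\beta V^*_{z(\zeta)r}(s).$$

By Lemma A, $F$ satisfies the hypotheses of Lemma B. Moreover $z(\lambda)=1$, and $a_j$ is a linear combination of $P_1(r),\dots,P_j(r)$ with coefficients depending only on $\beta$ and $\gamma$. Taking $M=m+1$ gives numbers $b_j$, depending only on $\beta,\gamma,m$, such that

$$\Big|V_r^*(s)-\sum_{j=1}^mb_jP_j(r)\Big|\le\frac{\pi}{2\beta\sinh\kappa M}<\frac{\varepsilon}{2\gamma}.\tag{8}$$

It remains to recover the $P_j$ from solved tasks. Schwarz's lemma, applied to $\tanh(F/2)$, gives $|F|\le\log3$ on $|\zeta|\le1/2$. Cauchy's estimates then give

$$\Big|V_r^*(s)-\sum_{j\le m}P_j(r)\Big|\le C\|r\|^{m+1}$$

for small $\|r\|$. Both $C$ and the radius depend only on $\beta,\gamma,m$.

We may assume that the span of the base rewards has dimension $d$. Choose an Auerbach basis $\phi_1,\dots,\phi_d$ of it, so that $\|\phi_i\|=1$ and $r=\sum_iw_i\phi_i$ has $|w_i|\le\|r\|$. For small $h>0$, solve the $\binom{d+m}{m}$ tasks $h\sum_i\alpha_i\phi_i$ with $\alpha\in\mathbb Z_{\ge0}^d$ and $|\alpha|\le m$. Call their values $V_\alpha$.

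The Lagrange polynomials for the nodes $\alpha$ are

$$\ell_\alpha(w)=\binom{m-\sum_iw_i}{m-|\alpha|}\prod_i\binom{w_i}{\alpha_i}.$$

The absolute values of the coefficients of each sum to at most $(d+m)^m$. Let $\ell_{\alpha,j}$ be the homogeneous part of degree $j$. Interpolation reproduces $\sum_{j\le m}h^jP_j$, so for $j\le m$ and $\|r\|\le1$,

$$\Big|h^{-j}\sum_\alpha\ell_{\alpha,j}(w)V_\alpha(s)-P_j(r)\Big|\le C\,m^{m+1}(d+m)^{2m}\,h.$$

The last inequality in (8) is strict. For small $h$ we thus obtain weights $c_\alpha(r)$, independent of $p$ and $s$, for which $\hat V=\sum_\alpha c_\alpha(r)V_\alpha$ satisfies

$$\|\hat V-V_r^*\|\le\varepsilon/2\gamma.$$

The function $\hat Q=r+\gamma p\hat V$ is computable from the ensemble and lies within $\varepsilon/2$ of $Q_r^*$. This proves (3). For fixed $\beta,\gamma,\varepsilon$, both $1/h$ and the weights can be taken polynomial in $d$.

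The upper bound in (4) follows from $\operatorname{arsinh}(\pi e^L)\le\log(2\pi e^L+1)\le L+2$. ∎

*Proof of Corollary 1.* Let $\widetilde V$ be the state value of $\hat Q$. The estimate $Q=\hat Q-\widetilde V+\hat V$ has state value $\hat V$, so its residual is $\Delta=\widetilde V-\hat V$. Hence $\|\Delta\|\le\varepsilon/2+\varepsilon/2\gamma\le\varepsilon/\gamma$, and the gap in (2) is at most $2H\varepsilon$. ∎

> **Theorem 2, upper bound.** Let $r=\sum_iw_ir_i\in\mathcal R_{\rm cvx}$, and let $\hat r$ be the average of $t$ base rewards drawn independently from $w$. Then
> $$\mathbb E\,Q^*_{\hat r}-\frac{\gamma\beta H^2}{2t}\;\le\;Q_r^*\;\le\;\mathbb E\,Q^*_{\hat r}.$$

Since $\hat r$ takes at most $\binom{d+t-1}{t}$ values, this proves (5).

*Proof.* Optimal values are maxima of affine functions of the reward, so Jensen's inequality gives the right side.

For the left side, put $\xi=\hat r-r$, $K=Q^*_{\hat r}-Q_r^*$ and $U=V^*_{\hat r}-V_r^*$. As observed by Adamczyk et al. (2023a), this gap solves a soft Bellman equation whose prior is the optimal policy $\pi_r^*$. Indeed, (1) gives

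$$\beta K=(1-\gamma)\,\theta\xi+\gamma\beta\,pU,\qquad e^{\beta U(s)}=\mathbb E_{a\sim\pi_r^*}e^{\beta K(s,a)}.$$

Hoeffding's lemma gives $\mathbb Ee^{\theta\xi(s,a)}\le e^{\theta^2/2t}$. Let $\Gamma=\max_s\mathbb Ee^{\beta U(s)}$. By the inequalities of Hölder and Jensen,

$$\Gamma\le\max_{s,a}\mathbb Ee^{\beta K(s,a)}\le e^{(1-\gamma)\theta^2/2t}\,\Gamma^\gamma.$$

Hence $\Gamma\le e^{\theta^2/2t}$, and so $\mathbb EU\le\beta H^2/2t$. Finally $\mathbb EK=\gamma\,p\,\mathbb EU$. ∎

> **Theorem 3, upper bound.** $m_A\le e^{2\Lambda/\delta}$.

*Proof.* Let $\beta'=\min(\beta,2\delta^{-1}\log A)$. The divergence from a uniform prior lies in $[0,\log A]$. Passing from $\beta'$ to $\beta$ therefore raises each optimal value by between $0$ and $\varepsilon/2$, for all dynamics. It suffices to apply (3) at inverse temperature $\beta'$ with width $\varepsilon/2$.

Here $\theta'=\beta'H$ lies in $[\Lambda,2\Lambda/\delta]$. Using $\operatorname{arsinh}x\le x$, $\log\coth(\theta'/2)\ge2e^{-\theta'}$, and the monotonicity of $e^x/x$ for $x\ge1$,

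$$m_A\le\frac{\pi e^{\theta'}}{\delta\theta'}\le\frac{\pi}{2\Lambda}e^{2\Lambda/\delta}\le e^{2\Lambda/\delta}.\qquad∎$$

## B Proofs of Lower Bounds

*Proof of Proposition 1.* Use one action and $2d$ absorbing states, with rewards $\pm w_i$ for $w\in\{\pm1\}^d$. A start state with zero reward moves to a uniformly chosen absorbing state, so its optimal value is zero. The upper bound (2) at the start state equals $\gamma H(\sup\Delta-\bar\Delta)$, where $\bar\Delta$ is the mean of $\Delta$ over the absorbing states.

Suppose one estimate makes this less than $\gamma H/4$ for both $w$ and $w'$. On the absorbing states, each residual then has mean absolute distance below $1/4$ from a constant. Their difference is $r_w-r_{w'}$, which thus has distance below $1/2$ from a constant. By the $\pm$ symmetry, $\|w-w'\|_1<d/2$. Hoeffding's inequality shows that one estimate serves at most a fraction $e^{-d/8}$ of the sign vectors. ∎

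### B.1 From Ensembles to Polynomial Degree

> **Lemma C.** Let $G$ be a set of states in an environment with a task family $\mathcal R$. One can add finitely many states with zero reward so that the following holds. If an ensemble of size $k$ has width at most $\varepsilon$, then the matrix $[V_r^*(g)]_{g\in G,\,r\in\mathcal R}$ is entrywise within $\varepsilon/\gamma$ of a matrix of rank at most $k+1$.

*Proof.* For each distribution $\mu$ on $G$ whose masses are multiples of $1/(2|G|)$, add a state from which every action moves according to $\mu$. No transition enters these states.

Let $Y\subseteq\mathbb R^G$ be spanned by the constants and the restrictions of the $V_j$. Fix $r$. By duality, the distance from $V_r^*|_G$ to $Y$ equals $\langle\nu,V_r^*\rangle$ for some $\nu\perp Y$ with $\|\nu\|_1\le1$.

Rounding each $|\nu(g)|/2$ up to a multiple of $1/(2|G|)$ gives total mass at most one. Hence some added state has $\mu\ge|\nu|/2$. Replacing its transition law by $\mu\pm\nu/2$ gives two compatible dynamics, and neither changes the values on $G$. Their optimal $Q$-values at that state differ by $\gamma\langle\nu,V_r^*\rangle$. Every column is therefore within $\varepsilon/\gamma$ of $Y$. ∎

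Let $\Sigma$ be a finite alphabet. A function on $\Sigma^t$ has **degree below $M$** if it is a sum of functions that each depend on fewer than $M$ coordinates. If the coordinates are independent with law $q$, its expectation is a polynomial in $q$ of degree below $M$.

For a table $X\in\Sigma^{t\times N}$ and a selector $I\in[N]^t$, write $X_I=(X_{1,I_1},\dots,X_{t,I_t})$. The next lemma is a version of the pattern matrix bound of Sherstov (2011).

> **Lemma D.** Suppose $f:\Sigma^t\to[-H,H]$ has distance at least $\eta$ from all functions of degree below $M$, where $M\ge1$. If $N\ge t|\Sigma|$, then every matrix entrywise within $\eta/2$ of $[f(X_I)]_{X,I}$ has rank at least
> $$\frac{\eta^2}{18H^2}\Big(\frac{N}{t|\Sigma|}\Big)^M.$$

*Proof.* Expectations are under the uniform law. By duality there is a function $\psi$, orthogonal to all functions of degree below $M$, with $\mathbb E|\psi|=1$ and $\mathbb E\psi f\ge\eta$. Let $\Psi=[\psi(X_I)]_{X,I}$, and let $Z$ be its number of entries.

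If $I$ and $I'$ agree exactly on $T\subseteq[t]$, then $\mathbb E_X\psi(X_I)\psi(X_{I'})=\mathbb E\psi_T^2$, where $\psi_T$ is the conditional expectation of $\psi$ given the coordinates in $T$. This vanishes for $|T|<M$. It is always at most $|\Sigma|^{|T|}$, because $\mathbb E|\psi_T|\le1$. Bounding $\Psi^\top\Psi$ by its largest row sum gives

$$\|\Psi\|_{\rm op}^2\le Z\sum_{j\ge M}\binom tj\Big(\frac{|\Sigma|}N\Big)^j\le2Z\Big(\frac{t|\Sigma|}N\Big)^M.$$

An approximating matrix $W$ has entries of modulus at most $3H/2$, since $\eta\le H$. Hence

$$\frac{Z\eta}2\le\langle\Psi,W\rangle\le\|\Psi\|_{\rm op}\sqrt{\operatorname{rank}W}\cdot\frac{3H}2\sqrt Z.$$

Rearranging proves the claim. ∎

Taking $N=\lfloor d/t\rfloor$ and setting the unused base rewards to zero, Lemmas C and D give the following criterion.

> **Lemma E.** Let $f$ be as in Lemma D with $\eta\ge2\varepsilon/\gamma$. Suppose that for every $N$ there is an environment with $tN$ base rewards in which $[f(X_I)]$, or its transpose, is a matrix of optimal values indexed by states and tasks. Then width $\varepsilon$ requires $\Omega(d^M)$ estimates.

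For linear families the tables will be tasks and the selectors will be states. For convex families the roles are reversed.

### B.2 Linear Compositions

> **Theorem 1, lower bound.** If $M=\lfloor(L-\log(12+12L))/\kappa\rfloor\ge1$, then $k_{\rm lin}(d,\varepsilon)=\Omega(d^M)$.

*Proof.* Take absorbing states $o_{j,i}$ for $j\in[t]$ and $i\in[N]$, and one state for each selector $I$. There are $t$ actions with a uniform prior, and action $j$ moves from $I$ to $o_{j,I_j}$. The base reward $r_{j,i}$ is one on all pairs leading to $o_{j,i}$, including its self-loops, and zero elsewhere.

For $X\in\{\pm1\}^{t\times N}$, the task $\sum_{j,i}X_{j,i}r_{j,i}$ lies in $\mathcal R_{\rm lin}$. Its value at $I$ is $f(X_I)$, where

$$f(x)=\beta^{-1}\log S(x),\qquad S(x)=\frac1t\sum_{j=1}^te^{\theta x_j}.$$

Let the $x_j$ be independent signs of mean $u$. Put $\bar S=\mathbb ES$ and $g(u)=\log\bar S=\log(\cosh\theta+u\sinh\theta)$. Since $S\ge e^{-\theta}$ and $\operatorname{Var}S\le e^\theta\bar S/t$,

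$$0\le g(u)-\beta\,\mathbb Ef\le\mathbb E\frac{\bar S}{S}-1=\mathbb E\frac{(S-\bar S)^2}{S\bar S}\le\frac{e^{2\theta}}t.\tag{9}$$

We next bound the distance on $[-1,1]$ from $g$ to polynomials of degree below $M$. We have

$$g(-\cos\varphi)=-\log(1-\lambda^2)-2\sum_{j\ge1}\frac{\lambda^j}j\cos j\varphi.$$

Let $J=\lceil1/\kappa\rceil$ and $n=M+J-1$. Consider the test function

$$\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)\cos\big((n+l)\varphi\big).$$

It equals $\cos n\varphi$ times the Fejér kernel, so its mean absolute value is at most one. Its frequencies are at least $M$, so it annihilates polynomials of degree below $M$ in $\cos\varphi$. By convexity of $j\mapsto\lambda^j/j$, the distance is at least

$$\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)\frac{\lambda^{n+l}}{n+l}\;\ge\;\frac{J\lambda^n}n\;\ge\;\frac{e^{-\kappa M}}{e(1+\kappa M)}\;\ge\;\frac{12}e\,e^{-L}\;\ge\;4e^{-L}.$$

Choose $t=\lceil e^{2\theta+L}\rceil$. If $P$ has degree below $M$, then $\mathbb EP$ is a polynomial in $u$ of degree below $M$. With (9), this gives $\beta\|f-P\|\ge3e^{-L}=3\beta\varepsilon/\gamma$. Lemma E applies. ∎

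### B.3 Convex Compositions

We use the following theorem of Sherstov (2022). *For every $\delta'>0$ there is a constant $c$ and a family of DNF formulas on $n$ variables, with at most $c$ literals per term, such that every polynomial approximating the formula pointwise within $1/3$ has degree $\Omega(n^{1-\delta'})$.* The same holds with $0.495$ in place of $1/3$, since composing with a fixed univariate polynomial reduces the error.

> **Theorem 2, lower bound.** Under the hypotheses of (6), $m_{\rm cvx}\ge\beta\varepsilon\,(H/\varepsilon)^{2-\delta}$.

*Proof.* We build two laws on inputs that low-degree polynomials cannot distinguish but an optimal value does.

*Inner distributions.* Let $n=\lfloor(H/\varepsilon)^{2-\delta/2}\rfloor$ and $\delta'=\delta/8$. For large $C_\delta$, the cited theorem gives a width-$c$ DNF $\chi:\{\pm1\}^n\to\{0,1\}$ and an integer $D\ge2(H/\varepsilon)^{2-\delta}$ such that no polynomial of degree below $D$ approximates $\chi$ within $0.495$.

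By duality there are distributions $\mu_0,\mu_1$ that agree on all monomials of degree below $D$ and satisfy $\mathbb E_{\mu_1}\chi-\mathbb E_{\mu_0}\chi\ge0.99$. In particular, $\chi(x)=z$ with probability at least $0.99$ when $x\sim\mu_z$.

*Outer distributions.* Let $b=\lceil\beta\varepsilon\rceil$ and $\ell=400b$. By Carathéodory's theorem there is a distribution $\nu$ on $\{0,1\}^\ell$, uniform on every $b$ coordinates, whose support $\mathcal U$ satisfies

$$|\mathcal U|\le\sum_{j\le b}\binom\ell j\le(400e)^b\le e^{\ell/50}.$$

Define $G(z)=\max_{u\in\mathcal U}\sum_iu_i(z_i-\tfrac12)$. For $z\sim\nu$, choosing $u=z$ gives $\mathbb EG\ge\ell/4$. For uniform $z$, the sub-Gaussian maximal inequality gives $\mathbb EG\le\sqrt{(\ell/2)\log|\mathcal U|}\le\ell/10$.

Draw $z$ from either law, and then draw $x^i\sim\mu_{z_i}$ independently. This defines two laws for $\mathbf x=(x^1,\dots,x^\ell)$ with the following properties.

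1. They agree on polynomials of degree at most $bD$. Such a monomial has degree at least $D$ in at most $b$ blocks, so its conditional mean depends on at most $b$ bits of $z$.
2. Their means of $G(\chi(x^1),\dots,\chi(x^\ell))$ differ by at least $\ell/4-\ell/10-2\ell/100\ge\ell/8$, because changing one bit changes $G$ by at most one.

*Letters.* Let $\Sigma=[\ell]\times\{\pm1\}^n$ and

$$q_{\mathbf x}(i,\sigma)=\frac1{\ell\,2^{n+1}}\Big(1+\frac{\sigma\cdot x^i}{\sqrt n}\Big)^2.$$

This is a probability distribution, quadratic in $\mathbf x$. Under it, $i$ is uniform and $\mathbb E[\sigma\mid i]=x^i/\sqrt n$.

*Actions.* Repeat literals so that each term $\tau$ of $\chi$ has exactly $c$ of them. Let $\tau(\sigma)$ be the sum of its signed literals, which equals $c$ if the term is satisfied and is at most $c-2$ otherwise. Add a dummy term $\varnothing$, and set

$$\rho_\tau(\sigma)=\frac1{2c}\Big(\tau(\sigma)-\frac{c-1}{\sqrt n}\Big),\qquad\rho_\varnothing=-\frac1{2c\sqrt n}.$$

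These functions are affine and bounded by one on the cube. They satisfy $\max_\tau\rho_\tau(x/\sqrt n)=(\chi(x)-\tfrac12)/(c\sqrt n)$.

An action is a tuple $a=(u,\tau_1,\dots,\tau_\ell)$ with $u\in\mathcal U$. Put $R(a,(i,\sigma))=u_i\,\rho_{\tau_i}(\sigma)$. For a distribution $q$ on $\Sigma$, define

$$\Phi(q)=\beta^{-1}\log\frac1{|\mathcal A|}\sum_a\exp\big(\theta\,\mathbb E_{y\sim q}R(a,y)\big).$$

A soft maximum lies within $\beta^{-1}\log|\mathcal A|$ below the maximum. Hence

$$0\le\frac{H\,G(\chi(x^1),\dots,\chi(x^\ell))}{c\,\ell\sqrt n}-\Phi(q_{\mathbf x})\le\frac{\log|\mathcal A|}\beta.$$

We have $\ell\le800\beta\varepsilon$ and $|\mathcal A|\le2^\ell((2n)^c+1)^\ell$. By property 2, the two means of $\Phi(q_{\mathbf x})$ differ by at least

$$\frac H{8c\sqrt n}-\frac{\log|\mathcal A|}\beta\;\ge\;\varepsilon\Big(\frac{(H/\varepsilon)^{\delta/4}}{8c}-O_c\big(\log(H/\varepsilon)\big)\Big)\;\ge\;10\varepsilon,$$

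provided $C_\delta$ is large.

*Degree.* Let $f(y_1,\dots,y_t)$ be $\Phi$ evaluated at the empirical distribution of the letters. By the law of large numbers, we can choose $t$ so that $|\mathbb E_{q_{\mathbf x}^{\otimes t}}f-\Phi(q_{\mathbf x})|\le\varepsilon$ for each of the finitely many $\mathbf x$.

Let $P$ have degree below $M=\lfloor bD/2\rfloor+1$. Then $\mathbb E_{q_{\mathbf x}^{\otimes t}}P$ has degree at most $bD$ in $\mathbf x$, so its two means agree by property 1. The two means of $f$ differ by at least $8\varepsilon$. Thus $\|f-P\|\ge4\varepsilon\ge2\varepsilon/\gamma$.

*Environment.* Take one state for each table $X\in\Sigma^{t\times N}$, with a uniform prior. Action $a$ moves from $X$ to an absorbing state $o_{X,a}$. The base reward $r_{j,i}$ equals $R(a,X_{j,i})$ on all pairs leading to $o_{X,a}$, including its self-loops.

For each selector $I$, the task $t^{-1}\sum_jr_{j,I_j}$ lies in $\mathcal R_{\rm cvx}$ and has value $f(X_I)$ at $X$. Lemma E gives $m_{\rm cvx}\ge M\ge\beta\varepsilon(H/\varepsilon)^{2-\delta}$. ∎

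### B.4 Fixed Action Sets

> **Theorem 3, lower bound.** $m_A\ge\frac14e^{\Lambda/8}$.

*Proof.* Let $T=\lfloor H/2\rfloor$ and $t=\lfloor e^{\Lambda/4}\rfloor$. Then $T\ge H/4$, so $t\le A^T$. Also $B=\gamma^TH\ge H/2$. Divide the leaves of the $A$-ary tree of depth $T$ into $t$ classes, each containing at least a fraction $1/(2t)$ of the leaves.

For each selector $I$, take a copy of this tree and identify its leaves of class $j$ with an absorbing state $o_{j,I_j}$. Let $r_{j,i}$ be one at $o_{j,i}$ and zero elsewhere. For $X\in\{\pm1\}^{t\times N}$, the task $\sum_{j,i}X_{j,i}r_{j,i}$ gives the root a value $f(X_I)$, where $|f|\le B$ and $f(-1,\dots,-1)=-B$.

Suppose $x_j=1$. The uniform policy conditioned on reaching class $j$ has total divergence at most $\log2t$, and discounting only lowers this cost. Since $\log2t\le\Lambda/2\le\beta H/2$, we get $f(x)\ge B-H/2\ge0$.

Now let $P$ have degree $m$ and satisfy $\|P-f\|\le B/8$. Let $\bar P(u)$ be its mean when each $x_j$ independently equals one with probability $u$. Then $|\bar P|\le9B/8$ on $[0,1]$, while

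$$\bar P(0)\le-\tfrac78B,\qquad\bar P(1/t)\ge-\tfrac Be-\tfrac B8\ge-\tfrac B2.$$

Markov's polynomial inequality gives $\frac38Bt\le2m^2\cdot\frac98B$, so $m\ge\sqrt{t/6}$.

Since $B/8\ge H/16\ge2\varepsilon/\gamma$, Lemma E applies with $M=\lceil\sqrt{t/6}\,\rceil\ge\frac14e^{\Lambda/8}$. ∎
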